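# A Short Existence Proof for Signed Barycenters on the Bures-Wasserstein Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation in Fréchet regression requires minimizing a sum of squared distances in which some weights are negative. For symmetric positive definite (SPD) responses with the Bures-Wasserstein metric, Nguyen and Uribe proved that an SPD minimizer exists under a condition they call *Spectral Dominance of Positive Weights*. Their proof bounds the gradient of the objective in the Löwner order and integrates this bound up to the boundary of the cone. We prove the same theorem without matrix derivatives, geometric means, operator monotonicity, or integration. The only tool is that eigenvalues increase with the matrix, and singular minimizers are excluded by counting zero eigenvalues. The same argument works under a weaker condition. As a separate complement, we show that either condition makes the objective strictly convex, so the minimizer is unique.

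## 1 Introduction

Covariance matrices, diffusion tensors, and regularized graph Laplacians are SPD, and a regression method for such data should return SPD predictions. Given covariates $X_k\in\mathbb R^q$ and SPD responses $\Sigma_k$, the global Fréchet regression of Petersen and Müller [9] predicts at a query $x$ by minimizing

$$
S\mapsto\sum_{k=1}^n\lambda_k\operatorname{dist}^2(S,\Sigma_k),\qquad \lambda_k=\tfrac1n\Big(1+(X_k-\bar X)^\top \hat C^{-1}(x-\bar X)\Big),
$$

where $\bar X$ and $\hat C$ are the sample mean and covariance of the covariates. The weights sum to one, but some are negative when $x$ is far from $\bar X$. Under the Bures-Wasserstein (BW) metric, singular matrices lie at finite distance, and negative weights can push the minimum onto them.

The main theorem of Nguyen and Uribe [8, Theorem 3.2] rules this out under an inequality between the weights and the extreme eigenvalues of the data. Although the hypothesis concerns only eigenvalues, the proof passes through the differential calculus of the BW distance. This raises a question: *can the theorem be read directly from the eigenvalues?*

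**Our contributions.**

1. **A short proof of the existence theorem.** We prove the theorem of [8] at full strength (Theorem 3.2). A single estimate treats positive and negative weights alike and reduces the boundary analysis to the scalar square root. Remark 3.3 lists the steps that this removes.
2. **Two complements.** The same proof gives existence under a weaker condition (Corollary 3.4). A separate argument gives global uniqueness (Proposition 3.5). The proof of Theorem 3.2 uses neither result.

## 2 Related Work

**Barycenters with positive weights.** Existence and uniqueness of the Gaussian Wasserstein barycenter are due to Agueh and Carlier [1]. Bhatia, Jain, and Lim [3] gave a matrix-analytic treatment, with uniqueness obtained from strict convexity. Kroshnin, Spokoiny, and Suvorikova [7] treated population barycenters with affine constraints.

**Barycenters with signed weights.** Signed barycenters of general probability measures are studied in [5, 6, 11]. They exist, but they need not be unique, and Gaussian data need not have a Gaussian barycenter [11]. Existence in that setting therefore does not supply an SPD minimizer. The only earlier proof of Theorem 3.2 that we know is the one in [8]. We keep its outline, which is to minimize over the closed cone and then compare a minimizer $S$ with $S+tI$. We replace the analysis of that comparison.

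**Perturbation of singular matrices.** The argument closest to ours is Sra's proof that $p$-Bures-Wasserstein barycenters with positive weights are nonsingular [10, Lemmas 3.2 and 5.3]. He adds a multiple of the projection onto $\ker S$, then uses eigenvalue monotonicity and a count of zero eigenvalues to bound each cross term from below. Negative weights also require an upper bound. Our observation is that, in the direction $I$, eigenvalue monotonicity gives both bounds, with exactly the constants in the condition of [8]. General perturbation formulas for the square root of a singular matrix are given by Carlsson [4]; we do not need them.

## 3 Existence and uniqueness of signed Bures-Wasserstein barycenters

### 3.1 Existence of signed Bures-Wasserstein barycenters

Let $\mathbb S_{++}^d$ and $\mathbb S_+^d$ be the cones of real symmetric positive definite and positive semidefinite $d\times d$ matrices, and let $W_2$ be the BW distance (Appendix A). Throughout, $\Sigma_1,\dots,\Sigma_n\in\mathbb S_{++}^d$, and $\lambda_1,\dots,\lambda_n$ are real numbers with $\sum_k\lambda_k=1$. The problem is

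$$
\min_{S\in\mathbb S_{++}^d}F(S),\qquad F(S):=\sum_{k=1}^n\lambda_kW_2^2(S,\Sigma_k). \tag{1}
$$

From each matrix we select one eigenvalue, according to the sign of its weight:

$$
\sigma_k:=\begin{cases}\lambda_{\min}(\Sigma_k)&\text{if }\lambda_k\ge0,\\ \lambda_{\max}(\Sigma_k)&\text{if }\lambda_k<0,\end{cases}
\qquad\qquad \Delta:=\sum_{k=1}^n\lambda_k\sqrt{\sigma_k}. \tag{2}
$$

**Example 3.1** (cf. [8, Example 3.1]). If $\Sigma_k=\sigma_kI$ for every $k$, then $F(S)=\|S^{1/2}-\Delta I\|_{\mathrm F}^2+\text{const}$. For such data, Problem (1) has a solution exactly when $\Delta>0$.

The theorem says that $\Delta>0$ is sufficient for arbitrary data.

**Theorem 3.2 (Spectral Dominance of Positive Weights; Nguyen and Uribe [8]).** *Suppose that $\Delta>0$, that is,*

$$
\sum_{i:\,\lambda_i>0}\lambda_i\sqrt{\lambda_{\min}(\Sigma_i)}\;>\;\sum_{j:\,\lambda_j<0}|\lambda_j|\sqrt{\lambda_{\max}(\Sigma_j)}.
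$$

*Then $F$ attains its minimum on $\mathbb S_{++}^d$.*

Appendix B contains the proof. The idea is that replacing $S$ by $S+tI$ adds $t\Sigma_k$ to the matrix $\Sigma_k^{1/2}S\Sigma_k^{1/2}$ under the square root in $W_2^2$. Adding $t\sigma_kI$ instead can only increase the objective, whatever the sign of $\lambda_k$, and it simply shifts all eigenvalues by $t\sigma_k$. The square root of a zero eigenvalue then grows by $\sqrt{t\sigma_k}$, and the others grow by $O(t)$. Each null direction of $S$ thus lowers $F$ by at least $2\Delta\sqrt t$, at a total cost of $O(t)$.

**Remark 3.3 (Comparison with the original proof).** To exclude a singular minimizer, the proof in [8, Appendices A and E] takes four steps:

- It differentiates $M\mapsto\operatorname{Tr}(M^{1/2})$ to compute $\nabla F$.
- It rewrites this gradient using the symmetry of the matrix geometric mean.
- It applies the Löwner-Heinz theorem to obtain $\nabla F(S)\preceq I-\Delta S^{-1/2}$.
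- It integrates the resulting differential inequality over $[\varepsilon,t]$ and lets $\varepsilon\to0$.

The single line (6) in Appendix B replaces all four. Its only input is the trace inequality (4), which is weaker than the Löwner-Heinz theorem and also gives coercivity. The longer route does yield a remainder term independent of $S$, but the theorem does not need this.

The proof uses nothing about the direction $I$ except that it is positive definite.

**Corollary 3.4.** *For $H\in\mathbb S_{++}^d$, define $\Delta_H$ as in (2), using the eigenvalues of $H\Sigma_k$ in place of those of $\Sigma_k$. If $\Delta_H>0$ for some $H$, then $F$ attains its minimum on $\mathbb S_{++}^d$.*

See Appendix B for the proof. This condition is strictly weaker than $\Delta>0$, because $H$ can cancel anisotropy shared by the data. For the weights $(2,-1)$ and $\Sigma_1=\Sigma_2=\operatorname{diag}(1,9)$, we have $\Delta=-1$, whereas $\Delta_H=1$ for $H=\Sigma_1^{-1}$. Both signs persist under small perturbations of the data.

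### 3.2 Uniqueness of signed Bures-Wasserstein barycenters

A similar comparison, made on second derivatives, gives uniqueness with no further hypothesis.

**Proposition 3.5 (Strict convexity).** *Suppose that $\Delta>0$, or more generally that $\Delta_H>0$ for some $H\in\mathbb S_{++}^d$. Then the Euclidean Hessian of $F$ is positive definite throughout $\mathbb S_{++}^d$. Consequently, $F$ has exactly one stationary point there, and this point is the unique solution of Problem (1).*

The proof is also in Appendix B.

**Remark 3.6.** Nguyen and Uribe exclude local maxima [8, Proposition 3.4] and obtain uniqueness within a geodesic ball under curvature and radius assumptions [8, Proposition 3.7]. Proposition 3.5 shows that their existence condition already gives global uniqueness and excludes saddles. The convexity is along straight segments; we make no claim about BW geodesics.

## 4 Conclusion

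The existence theorem of Nguyen and Uribe follows from eigenvalue monotonicity and the fact that $\sqrt t$ dominates $t$ near zero. The argument allows any positive definite perturbation direction, and the resulting conditions also force uniqueness. These conditions are sufficient, and we do not characterize all data for which Problem (1) has a solution.

## Appendix

Appendix A recalls the BW distance and the standard fact used in the existence proof. Appendix B proves the results of Section 3 in order.

## A Preliminaries on the Bures-Wasserstein distance

For $M\in\mathbb S_+^d$, let $h(M):=\operatorname{Tr}(M^{1/2})$, the sum of the square roots of the eigenvalues of $M$. This is a continuous function. The BW distance is defined by

$$
W_2^2(S,\Sigma)=\operatorname{Tr}S+\operatorname{Tr}\Sigma-2h(\Sigma^{1/2}S\Sigma^{1/2}). \tag{3}
$$

One may equally write $h(S^{1/2}\Sigma S^{1/2})$ in the last term, since $CC^\top$ and $C^\top C$ have the same eigenvalues for $C=\Sigma^{1/2}S^{1/2}$.

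Weyl's monotonicity theorem [2, Corollary III.2.3], which is immediate from the min-max formula, states that if $A\preceq B$ are symmetric, then the $\ell$-th largest eigenvalue of $A$ is at most that of $B$, for every $\ell$. Hence

$$
0\preceq A\preceq B\quad\Longrightarrow\quad h(A)\le h(B). \tag{4}
$$

## B Proofs of the main theorem and its complements

**Proof of Theorem 3.2.** By (3) and $\sum_k\lambda_k=1$, the objective extends continuously to $\mathbb S_+^d$ as

$$
F(S)=\operatorname{Tr}S-2\sum_{k=1}^n\lambda_k\,h(\Sigma_k^{1/2}S\Sigma_k^{1/2})+\text{const}. \tag{5}
$$

**Step 1: A minimizer exists in $\mathbb S_+^d$.** Since $S\preceq(\operatorname{Tr}S)I$, inequality (4) gives $0\le h(\Sigma_k^{1/2}S\Sigma_k^{1/2})\le h(\Sigma_k)\sqrt{\operatorname{Tr}S}$. Thus $F(S)\to\infty$ as $\operatorname{Tr}S\to\infty$, and $F$ attains its minimum over $\mathbb S_+^d$ at some $S$.

**Step 2: The minimizer is nonsingular.** Let $p:=\dim\ker S$. Since $\Sigma_k$ is invertible, $M_k:=\Sigma_k^{1/2}S\Sigma_k^{1/2}$ has exactly $p$ zero eigenvalues. Replacing $S$ by $S+tI$ replaces $M_k$ by $M_k+t\Sigma_k$, and as $t\downarrow0$,

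$$
\lambda_k\,h(M_k+t\Sigma_k)\;\ge\;\lambda_k\,h(M_k+t\sigma_kI)\;=\;\lambda_k\,h(M_k)+p\,\lambda_k\sqrt{t\sigma_k}+O(t). \tag{6}
$$

The inequality follows from (4), because $\Sigma_k\succeq\sigma_kI$ when $\lambda_k\ge0$ and $\Sigma_k\preceq\sigma_kI$ when $\lambda_k<0$. The equality holds because each zero eigenvalue of $M_k$ contributes $\sqrt{t\sigma_k}$ to $h(M_k+t\sigma_kI)$, and each eigenvalue $m>0$ contributes $\sqrt{m+t\sigma_k}=\sqrt m+O(t)$.

Summing (6) over $k$ and using (5) and the minimality of $S$, we obtain

$$
0\le F(S+tI)-F(S)\le-2p\,\Delta\sqrt t+O(t).
$$

Since $\Delta>0$, this forces $p=0$. Hence $S\in\mathbb S_{++}^d$, and $S$ solves Problem (1). ∎

We now turn to the two complements.

**Proof of Corollary 3.4.** Step 1 does not use the hypothesis. In Step 2, take $S+tH$ in place of $S+tI$. The trace term changes by $t\operatorname{Tr}H=O(t)$, and $M_k$ becomes $M_k+tN_k$, where $N_k:=\Sigma_k^{1/2}H\Sigma_k^{1/2}$ is SPD and similar to $H\Sigma_k$. Estimate (6) holds with $N_k$ in place of $\Sigma_k$, and with $\sigma_k$ the corresponding extreme eigenvalue of $N_k$. Therefore $0\le-2p\,\Delta_H\sqrt t+O(t)$, and again $p=0$. ∎

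The last proof uses an integral representation of the square root, a standard device in matrix analysis [2, Chapter V].

**Proof of Proposition 3.5.** Fix $S\in\mathbb S_{++}^d$ and a symmetric matrix $E\ne0$. For $\Sigma\in\mathbb S_{++}^d$, set

$$
Q(\Sigma):=-\frac{d^2}{d\tau^2}\Big|_{\tau=0}h\big(\Sigma^{1/2}(S+\tau E)\Sigma^{1/2}\big).
$$

By the homogeneity of $h$, we have $Q(a\Sigma)=\sqrt a\,Q(\Sigma)$ for $a>0$.

**Step 1: $Q$ is positive and nondecreasing.** For $x>0$, integration by parts gives

$$
\int_0^\infty\log\Big(1+\frac{x}{s^2}\Big)\,ds=\int_0^\infty\frac{2x}{x+s^2}\,ds=\pi\sqrt x.
$$

Summing over the eigenvalues of $\Sigma^{1/2}S\Sigma^{1/2}$ yields

$$
h(\Sigma^{1/2}S\Sigma^{1/2})=\frac1\pi\int_0^\infty\Big[\log\det(S+s^2\Sigma^{-1})-\log\det(s^2\Sigma^{-1})\Big]\,ds.
$$

Put $R_s:=(S+s^2\Sigma^{-1})^{-1}$. The first two derivatives of the integrand with respect to $S$, in the direction $E$, are $\operatorname{Tr}(R_sE)$ and $-\operatorname{Tr}(R_sER_sE)$. The operator norm bound

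$$
\|R_s\|\le\big(\lambda_{\min}(S)+s^2/\lambda_{\max}(\Sigma)\big)^{-1}
$$

gives integrable majorants for both, locally uniformly in $S$. We may therefore differentiate twice under the integral:

$$
Q(\Sigma)=\frac1\pi\int_0^\infty\operatorname{Tr}(R_sER_sE)\,ds=\frac1\pi\int_0^\infty\big\|R_s^{1/2}ER_s^{1/2}\big\|_{\mathrm F}^2\,ds>0.
$$

Now let $\Sigma\preceq\Sigma'$, and define $R_s'$ from $\Sigma'$ in the same way. Inversion reverses the order on $\mathbb S_{++}^d$, so $R_s\preceq R_s'$. Since $ER_sE$ and $ER_s'E$ are positive semidefinite,

$$
\operatorname{Tr}(R_sER_sE)\le\operatorname{Tr}(R_s'ER_sE)=\operatorname{Tr}(R_sER_s'E)\le\operatorname{Tr}(R_s'ER_s'E).
$$

Hence $Q(\Sigma)\le Q(\Sigma')$.

**Step 2: The signed sum is positive.** Let $\sigma_k$ be the eigenvalue of $H\Sigma_k$ used in $\Delta_H$. It is the corresponding extreme eigenvalue of $H^{1/2}\Sigma_kH^{1/2}$. Thus $\Sigma_k\succeq\sigma_kH^{-1}$ when $\lambda_k\ge0$, and $\Sigma_k\preceq\sigma_kH^{-1}$ when $\lambda_k<0$. By (5), Step 1, and homogeneity,

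$$
\frac{d^2}{d\tau^2}\Big|_{\tau=0}F(S+\tau E)=2\sum_{k=1}^n\lambda_kQ(\Sigma_k)\ge2\sum_{k=1}^n\lambda_kQ(\sigma_kH^{-1})=2\Delta_H\,Q(H^{-1})>0.
$$

So $F$ is strictly convex on the open convex set $\mathbb S_{++}^d$ and has at most one stationary point there. A minimizer exists by Corollary 3.4, and every minimizer is stationary, which proves the claim. ∎
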